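\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}

\newcommand{\diag}{\textnormal{diag}}
\newcommand{\tr}{\textnormal{trace}}
\newcommand{\re}{\textnormal{Re}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathbb{C}}
\numberwithin{equation}{section}

\begin{document}

\title[Asymptotic distance to normality is not computable]{The asymptotic distance to the closest normal structured matrix is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A direct sum of $k$ copies of a matrix $A$ can be closer to the normal matrices, per copy, than $A$ itself. We study the limit of the squared Frobenius distance per copy as $k\to\infty$. We show that no algorithm approximates this limit, for all Gaussian rational matrices of all orders, within a certain absolute relative error. The same holds for the structure-preserving problem with Hamiltonian, skew-Hamiltonian, per-Hermitian, and perskew-Hermitian matrices. The proof combines a family of matrices whose closest normal matrices can be described exactly with the theorem $\textnormal{MIP}^*=\textnormal{RE}$.
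\end{abstract}

\maketitle

\section{Introduction}

Let $\N$ and $\U$ be the sets of normal and unitary matrices. The squared distance from $A\in\C^{n\times n}$ to normality is
\begin{equation}\label{distance}
d(A)=\min_{X\in\N}\|A-X\|_F^2=\|A\|_F^2-\max_{U\in\U}\|\diag(U^HAU)\|_F^2.
\end{equation}
Every closest normal matrix has the form $X=U\diag(U^HAU)U^H$, where $U$ attains the maximum, see~\cite[Section 5]{Higham89}. In particular, $\|X\|_2\leq\|A\|_2$. Gabriel~\cite{Gabriel79} and Ruhe~\cite{Ruhe87} found optimality conditions and Jacobi-type algorithms for~\eqref{distance}. Recent accounts based on Riemannian optimization are~\cite{Bierly26,NP26}.

Begovi\'c Kova\v{c}~\cite{Begovic20} studied the problem in which $A$ and $X$ have to share one of the structures
\begin{itemize}
\item Hamiltonian, $(JA)^H=JA$, or skew-Hamiltonian, $(JA)^H=-JA$,
\item per-Hermitian, $(FA)^H=FA$, or perskew-Hermitian, $(FA)^H=-FA$.
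\end{itemize}
Here the order is even, $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, and $F$ is the identity matrix with its columns reversed. For such a structure $\mathcal{S}$, let $\U_{\mathcal{S}}$ be the group of unitary matrices $Z$ with $Z^HJZ=J$ in the first two cases, and with $Z^HFZ=F$ in the last two. For $A\in\mathcal{S}$ set
$$d_{\mathcal{S}}(A)=\min_{X\in\N\cap\mathcal{S}}\|A-X\|_F^2,\qquad f_{\mathcal{S}}(A)=\max_{Z\in\U_{\mathcal{S}}}\|\diag(Z^HAZ)\|_F^2.$$
The algorithm from~\cite{Begovic20} is designed for the second of these problems.

Repeated structured matrices are again structured, that is, $A\in\mathcal{S}$ implies $A\otimes I_k\in\mathcal{S}$. One may expect that a closest normal matrix to $A\otimes I_k$ is obtained by repeating a closest normal matrix to $A$. This is false, as we will see in Section~\ref{sec:example}. It can pay to mix the copies. Since $d(A\otimes I_k)$ is subadditive in $k$, the \emph{asymptotic distance}
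\begin{equation}\label{asymptotic}
d_\infty(A)=\lim_{k\to\infty}\frac{d(A\otimes I_k)}{k}=\inf_{k\geq1}\frac{d(A\otimes I_k)}{k}
\end{equation}
exists. It is this number that the classical dimension-free estimates control. Both outer terms in
$$\frac{\|A^HA-AA^H\|_F^2}{16\|A\|_2^2}\leq d(A)\leq\|A\|_F^2-\sum_j|\lambda_j(A)|^2,$$
see~\cite{Higham89}, are multiplied by $k$ when $A$ is replaced by $A\otimes I_k$, so they are bounds for $d_\infty(A)$. Among all lower bounds for $d$ that scale in this way, $d_\infty$ is the largest. We show that there is no formula for it, and not even an algorithm that approximates it well.

We call a matrix rational if its entries are in $\mathbb{Q}[\imath]$.

\begin{Theorem}\label{tm:main}
There are an absolute constant $\epsilon_0>0$ and an algorithm that, given a Turing machine, returns a rational matrix $A$ of some order $n$ and a number $b\in\mathbb{Q}$ such that $\|A\|_2\leq1$, $A$ is unitarily similar to $A^H$, and
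\begin{itemize}
\item[(a)] if the machine halts, then $d_\infty(A)\leq b$,
\item[(b)] if the machine does not halt, then $d_\infty(A)\geq b+\epsilon_0n$.
\end{itemize}
Hence, no algorithm computes $d_\infty(A)$ for all rational matrices $A$ with relative error at most $\epsilon_0/3$.
\end{Theorem}

\begin{Theorem}\label{tm:structured}
Let $\mathcal{S}$ be any of the four structures. For each of the quantities
$$d_\infty(B),\qquad \inf_{k\geq1}\frac{d_{\mathcal{S}}(B\otimes I_k)}{k},\qquad \sup_{k\geq1}\frac{f_{\mathcal{S}}(B\otimes I_k)}{k},$$
no algorithm computes it for all rational $B\in\mathcal{S}$ with relative error at most $\epsilon_0/3$.
\end{Theorem}

The next result says that the number of copies that have to be mixed has no computable bound. It also says that an operator can do better than any finite number of copies.

\begin{Theorem}\label{tm:copies}
\begin{itemize}
\item[(i)] Let $K(n)$ be the smallest integer such that every $A\in\C^{n\times n}$ with $\|A\|_2\leq1$ satisfies $d(A\otimes I_k)/k\leq d_\infty(A)+\epsilon_0n/2$ for some $k\leq K(n)$. Then $K(n)$ is finite, but it is not bounded by any computable function of $n$.
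\item[(ii)] There are a rational $n\times n$ matrix $A$ with $\|A\|_2\leq1$, a von Neumann algebra $\mathfrak{M}$ with a tracial state $\varphi$, and a normal element $X\in\C^{n\times n}\otimes\mathfrak{M}$ such that
$$(\tr\otimes\varphi)\big((A\otimes1-X)^*(A\otimes1-X)\big)\leq d_\infty(A)-\epsilon_0n.$$
\end{itemize}
\end{Theorem}

These results concern the limit~\eqref{asymptotic} for inputs of unbounded order. For each fixed $k$ the number $d(A\otimes I_k)$ is of course computable. The constant $\epsilon_0$ is small and we do not try to estimate it.

Undecidability enters through the theorem $\textnormal{MIP}^*=\textnormal{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen~\cite{JNVWY}, in the form with a bounded number of answers from~\cite{Dong24}. The closest earlier work that we know of is by Gangbo, Jekel, Nam, and Shlyakhtenko~\cite{GJNS22}. They show that an optimal coupling of two given tuples of matrices may require an infinite-dimensional algebra, and even one that is not Connes embeddable. In problem~\eqref{distance} only one matrix is given, the other side is commutative, and its spectrum is free. Our main task is to encode arbitrary orthogonality relations in spite of this. The relations that we use are a matrix-weighted version of those for quantum independent sets~\cite{MR16}, for which undecidability with a gap is proved in~\cite{MSS25}.

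In Section~\ref{sec:matrices} we construct matrices whose closest normal matrices solve a packing problem for subspaces. In Section~\ref{sec:algorithm} we give an algorithm that reduces the halting problem to this packing problem. The three theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:example} contains an example.

\section{Matrices with many closest normal matrices}\label{sec:matrices}

A \emph{packing system} with $r\geq2$ colors is a family of matrices $T_{cc'}\in\C^{m\times m}$, indexed by distinct $c,c'\in\{1,\ldots,r\}$, such that $\|T_{cc'}\|_2\leq1$ and $T_{c'c}=T_{cc'}^H$.

When the number of copies $k$ is fixed, we write $M$ instead of $M\otimes I_k$ for the matrices $M$ that are built from the system. We use $\langle M,Y\rangle=\tr(M^HY)$, $[M,Y]=MY-YM$, and the normalizations
$$\tau(Y)=\frac{\tr(Y)}{mk},\qquad \|Y\|_\tau=\frac{\|Y\|_F}{\sqrt{mk}}.$$

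For $\eta\geq0$, an \emph{$\eta$-packing} of dimension $k$ is a family of Hermitian matrices $P_1,\ldots,P_r\in\C^{mk\times mk}$ such that
$$0\preceq P_c\preceq I,\qquad \|P_cT_{cc'}P_{c'}\|_\tau\leq\eta\quad\textnormal{for }c\neq c'.$$
Its \emph{size} is $\sum_c\tau(P_c)$. A $0$-packing that consists of projections is called \emph{exact}. If $m=k=1$ and $[T_{cc'}]$ is the adjacency matrix of a graph, then exact packings are independent sets.

\begin{Theorem}\label{tm:packing}
For every packing system and every $0\leq\epsilon\leq1$ there are a matrix $A_\epsilon$ of order $n=r(r+3)m$ and a number $\beta_\epsilon$ such that the following holds for all $k$.
\begin{itemize}
\item[(a)] If there is an exact packing of dimension $k$ and size $\sigma$, then
$$d(A_\epsilon\otimes I_k)\leq mk(\beta_\epsilon-4\epsilon\sigma).$$
\item[(b)] There is a $C\sqrt{\epsilon}$-packing of dimension $k$ whose size $\sigma$ satisfies
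$$d(A_\epsilon\otimes I_k)\geq mk(\beta_\epsilon-4\epsilon\sigma-C\epsilon^{3/2}).$$
\end{itemize}
The constant $C$ depends only on $r$. Moreover, $\|A_\epsilon\|_2\leq5$ and $A_\epsilon^H=SA_\epsilon S$ for $S=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Both $A_\epsilon$ and $\beta_\epsilon$ can be computed to any accuracy from the system and $\epsilon$.
\end{Theorem}

\subsection{A normal matrix with eigenvalues on intersecting circles}

A unitary matrix stays unitary if it is multiplied by a reflection, and this is a perturbation of low rank (cf.~\cite{Clark72}). We use one unit circle for each color, so that each color can be perturbed in this way. Two such perturbations will interfere through the eigenvalues at which their circles meet. The centers of the circles are $\lambda_c=c/r$, and we set $\Lambda=\diag(\lambda_1I_m,\ldots,\lambda_rI_m)$.

\begin{Lemma}\label{lemma:circles}
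There are a diagonal matrix $X_0\in\C^{n\times n}$ and a matrix $V\in\C^{n\times rm}$ such that $\|X_0\|_2\leq2$, $X_0^H=SX_0S$, and, for $W=SV$,
\begin{equation}\label{relations}
X_0V=V\Lambda+W,\qquad X_0^HW=W\Lambda+V,\qquad W^HV=0.
\end{equation}
The $m\times m$ blocks of $G=V^HV=W^HW$ are
\begin{equation}\label{gram}
G_{cc}=I,\qquad G_{cc'}=\rho_{cc'}T_{cc'},\qquad \frac{1}{8r}\leq\rho_{cc'}\leq\frac{1}{4r}.
\end{equation}
In particular, $\|G-I\|_2\leq\frac14$.
\end{Lemma}

\begin{proof}
We define $r(r+3)/2$ nodes. A node $j$ has a point $z_j\in\C$ and belongs to one or two colors. For each of its colors $c$ it has an angle $\alpha_{jc}$ with
\begin{equation}\label{oncircle}
z_j=\lambda_c+e^{\imath\alpha_{jc}},
\end{equation}
and a matrix $g_{jc}\in\C^{m\times m}$. For all other colors we set $g_{jc}=0$ and $\alpha_{jc}=0$. Let $\kappa=(8r)^{-1/2}$.

For each pair $c<c'$ there is a node $j$ that belongs to $c$ and $c'$. Take $\theta\in(\frac{\pi}{3},\frac{\pi}{2})$ with $\cos\theta=(\lambda_{c'}-\lambda_c)/2$ and set
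$$\alpha_{jc}=\theta,\qquad\alpha_{jc'}=\pi-\theta,\qquad g_{jc}=\kappa I,\qquad g_{jc'}=\kappa T_{cc'}.$$
Relation~\eqref{oncircle} gives the same point for both colors. Summing over these nodes only, define
$$K_c=\sum_jg_{jc}^Hg_{jc},\qquad K_c'=\sum_j\cos\alpha_{jc}\,g_{jc}^Hg_{jc}.$$
Then $\|K_c\|_2\leq\frac18$ and $\|K_c'\|_2\leq\frac1{16}$. Each color $c$ also gets two nodes of its own. Their angles are $\frac{\pi}{3}$ and $\frac{2\pi}{3}$, and their matrices are the square roots of the positive definite matrices $\frac14I-\frac12K_c-K_c'$ and $\frac14I-\frac12K_c+K_c'$, respectively. Summing over all nodes, we now have
\begin{equation}\label{balance}
\sum_jg_{jc}^Hg_{jc}=\frac12I,\qquad\sum_j\cos\alpha_{jc}\,g_{jc}^Hg_{jc}=0.
\end{equation}

Let $\Theta$ be the direct sum of the matrices $z_jI_m$, and let $V_\pm$ be the block matrix whose $(j,c)$ block is $e^{\mp\imath\alpha_{jc}/2}g_{jc}$. Set
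$$X_0=\left[\begin{array}{cc}\Theta&0\\0&\Theta^H\end{array}\right],\qquad V=\left[\begin{array}{c}V_+\\V_-\end{array}\right],\qquad W=\left[\begin{array}{c}V_-\\V_+\end{array}\right].$$
Clearly, $\|X_0\|_2\leq2$ and $X_0^H=SX_0S$. The first relation in~\eqref{relations} follows from~\eqref{oncircle}, and multiplying it by $S$ gives the second. Further,
\begin{align*}
(W^HV)_{cc'}&=2\sum_j\cos\Big(\frac{\alpha_{jc}+\alpha_{jc'}}{2}\Big)g_{jc}^Hg_{jc'},\\
(V^HV)_{cc'}&=2\sum_j\cos\Big(\frac{\alpha_{jc}-\alpha_{jc'}}{2}\Big)g_{jc}^Hg_{jc'}.
\end{align*}
For $c=c'$ these are $0$ and $I$, by~\eqref{balance}. For $c<c'$ only the common node contributes, and we get $0$ and $2\kappa^2\sin\theta\,T_{cc'}$.
\end{proof}

We can tell exactly which perturbations of $X_0$ of the form $WDV^H$ are normal.

\begin{Lemma}\label{lemma:commutator}
Let $D$ be any matrix of order $rmk$ and $X=X_0+WDV^H$. Then
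\begin{equation}\label{commutator}
\begin{split}
[X,X^H]={}&W[D,\Lambda]V^H+V[\Lambda,D^H]W^H\\
&+W(D+D^H+DGD^H)W^H-V(D+D^H+D^HGD)V^H.
\end{split}
\end{equation}
\end{Lemma}

\begin{proof}
Let $\Delta=WDV^H$. From~\eqref{relations} we get
$$[\Delta,X_0^H]=WD(V\Lambda+W)^H-(W\Lambda+V)DV^H=W[D,\Lambda]V^H+WDW^H-VDV^H.$$
The matrix $[X_0,\Delta^H]$ is the conjugate transpose of this one. It remains to add $[X_0,X_0^H]=0$ and $[\Delta,\Delta^H]=WDGD^HW^H-VD^HGDV^H$.
\end{proof}

\subsection{The matrix $A_\epsilon$}

The matrices $\Pi_V=VG^{-1}V^H$ and $\Pi_W=WG^{-1}W^H$ are orthogonal projections with orthogonal ranges. Define
$$L=\frac12(\Pi_V-\Pi_W),\qquad E=WG^{-1}V^H,$$
and
\begin{equation}\label{defA}
A_\epsilon=X_0+[L,X_0]-\epsilon E,\qquad\beta_\epsilon=\frac{\|A_\epsilon-X_0\|_F^2}{m}.
\end{equation}
Since $\|L\|_2=\frac12$ and $\|E\|_2=1$, we have $\|A_\epsilon-X_0\|_2\leq3$ and $\|A_\epsilon\|_2\leq5$. From $SLS=-L$ and $SES=E^H$ it follows that $SA_\epsilon S=A_\epsilon^H$. All steps of the construction are effective.

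The matrix $A_0$ is a $\Delta H$-matrix in the sense of~\cite{Gabriel79,Ruhe87}, and $L$ is its Lagrange multiplier. The next lemma is the classical multiplier argument. We use it in the borderline case, in which the eigenvalues of $L$ have spread exactly one.

\begin{Lemma}\label{lemma:lagrange}
Let $X$ be a normal matrix of order $nk$ and $Y=X-X_0$. Then
\begin{equation}\label{lagrange}
\|A_\epsilon-X\|_F^2=mk\beta_\epsilon+h(Y)+2\epsilon\,\re\langle E,Y\rangle,
\end{equation}
where the quadratic form $h(Y)=\langle Y,Y+[L,Y]\rangle$ satisfies
\begin{equation}\label{coercive}
\frac12\|Y-\Pi_WY\Pi_V\|_F^2\leq h(Y)\leq2\|Y-\Pi_WY\Pi_V\|_F^2.
\end{equation}
\end{Lemma}

\begin{proof}
The linear map $\mathcal{L}(Y)=Y+[L,Y]$ is self-adjoint. As $X$ is normal, $\langle X,[L,X]\rangle=\tr(L[X,X^H])=0$, that is, $\|X\|_F^2=\langle X,\mathcal{L}(X)\rangle$. Therefore,
$$\|A_\epsilon-X\|_F^2=\|A_\epsilon\|_F^2-2\re\langle\mathcal{L}(X_0),X\rangle+\langle X,\mathcal{L}(X)\rangle+2\epsilon\,\re\langle E,X\rangle.$$
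Completing the square gives~\eqref{lagrange} up to an additive constant, which we find by taking $X=X_0$.

Partition $Y$ according to the eigenspaces of $L$. The map $\mathcal{L}$ multiplies the block that corresponds to the eigenvalues $\mu,\mu'\in\{-\frac12,0,\frac12\}$ by $1+\mu-\mu'$. This factor is zero for the block $\Pi_WY\Pi_V$ and lies in $[\frac12,2]$ for all other blocks.
\end{proof}

\begin{Remark}
The last two lemmas describe all closest normal matrices to $A_0\otimes I_k$. They are the matrices $X_0+W\diag(U_1-I,\ldots,U_r-I)V^H$, where $U_1,\ldots,U_r$ are unitary and the projections onto the ranges of the matrices $U_c-I$ form an exact packing. The term $-\epsilon E$ in~\eqref{defA} favors the large packings.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{tm:packing}]
We will use the identity
\begin{equation}\label{pairing}
\langle E,WDV^H\rangle=\tr(DG).
\end{equation}

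(a) Let $P_1,\ldots,P_r$ be an exact packing and $P=\diag(P_1,\ldots,P_r)$. Then $P$ commutes with $\Lambda$, and $PGP=P$ by~\eqref{gram}. For $D=-2P$ all terms in~\eqref{commutator} vanish. Hence, $X=X_0-2WPV^H$ is normal. By~\eqref{coercive} we have $h(X-X_0)=0$, so~\eqref{lagrange} and~\eqref{pairing} give
$$\|A_\epsilon-X\|_F^2=mk\beta_\epsilon-4\epsilon\,\tr(PG)=mk(\beta_\epsilon-4\epsilon\sigma).$$

(b) In this part $M\approx M'$ means that $\|M-M'\|_\tau$ is at most $\sqrt{\epsilon}$ times a constant that depends only on $r$. This relation is preserved under multiplication by matrices whose spectral norm is bounded in terms of $r$.

Let $X$ be a closest normal matrix to $A_\epsilon\otimes I_k$ and $Y=X-X_0$. Then $\|X\|_2\leq5$ and $\|Y\|_2\leq7$. Write
$$\Pi_WY\Pi_V=WDV^H,\qquad D=G^{-1}W^HYVG^{-1}.$$
The spectral norm of $D$ is bounded by an absolute constant. The matrix $X$ is at least as close to $A_\epsilon$ as $X_0$. Thus,~\eqref{lagrange} and~\eqref{coercive} imply
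$$\frac12\|Y-WDV^H\|_\tau^2\leq2\epsilon\|E\|_\tau\|Y\|_\tau\leq14\,r(r+3)\,\epsilon.$$
This means that $X\approx X_0+WDV^H$. Since $X$ is normal, the right-hand side of~\eqref{commutator} is $\approx0$. Multiply it by $VG^{-1}$ from the right, and by $G^{-1}W^H$ or $G^{-1}V^H$ from the left. We obtain
\begin{equation}\label{approx}
[D,\Lambda]\approx0,\qquad D+D^H+D^HGD\approx0.
\end{equation}

The $(c,c')$ block of $[D,\Lambda]$ is $(\lambda_{c'}-\lambda_c)D_{cc'}$, and $|\lambda_{c'}-\lambda_c|\geq1/r$ for $c\neq c'$. Hence, $D\approx\diag(D_{11},\ldots,D_{rr})$. We insert this in the second relation of~\eqref{approx} and use~\eqref{gram} to get
\begin{equation}\label{blocks}
(I+D_{cc})^H(I+D_{cc})\approx I,\qquad D_{cc}^HT_{cc'}D_{c'c'}\approx0\quad\textnormal{for }c\neq c'.
\end{equation}
Let $U_c$ be a unitary polar factor of $I+D_{cc}$. As $|s-1|\leq|s^2-1|$ for $s\geq0$, the first relation in~\eqref{blocks} gives $D_{cc}\approx U_c-I$. Define
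$$P_c=\frac14(U_c-I)(U_c-I)^H=\frac14(2I-U_c-U_c^H).$$
Then $0\preceq P_c\preceq I$, and the second relation in~\eqref{blocks} gives
$$16P_cT_{cc'}P_{c'}=(U_c-I)\big((U_c-I)^HT_{cc'}(U_{c'}-I)\big)(U_{c'}-I)^H\approx0.$$
So, for a suitable $C$, the matrices $P_c$ form a $C\sqrt{\epsilon}$-packing. Let $\sigma$ be its size. Since $E=\Pi_WE\Pi_V$, relation~\eqref{pairing} yields
$$\frac{\re\langle E,Y\rangle}{mk}=\re\,\tau(DG)=\sum_c\re\,\tau(U_c-I)+O(\sqrt{\epsilon})=-2\sigma+O(\sqrt{\epsilon}),$$
with constants that depend only on $r$. The assertion follows from~\eqref{lagrange} and $h(Y)\geq0$.
\end{proof}

\section{Reduction of the halting problem to packing}\label{sec:algorithm}

The constant in Theorem~\ref{tm:packing} depends on $r$, but not on $m$. To get an absolute gap in Theorem~\ref{tm:main} we have to store an arbitrary Turing machine in a bounded number of large matrices $T_{cc'}$.

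\subsection{Games}

A \emph{game} with $q$ answers is a finite list of triples $(x_t,y_t,\Gamma_t)$, $1\leq t\leq N$. Here $x_t$ and $y_t$ are the questions for the two players, and $\Gamma_t\subseteq\{1,\ldots,q\}^2$ is the set of rejected pairs of answers. A \emph{measurement} is a family of $q$ positive semidefinite matrices whose sum is $I$. A \emph{strategy} of dimension $k$ consists of a measurement $(Q^x_a)_a$ in $\C^{k\times k}$ for every question $x$ of the first player, and a measurement $(R^y_a)_a$ in $\C^{k\times k}$ for every question $y$ of the second player. Its \emph{loss} is
\begin{equation}\label{loss}
\frac{1}{Nk}\sum_{t=1}^N\sum_{(a,a')\in\Gamma_t}\tr(Q^{x_t}_aR^{y_t}_{a'}).
\end{equation}
This is the probability of rejection for two players who share a maximally entangled state, with the matrices of the second player transposed.

We use the following theorem. The form in which $q$ does not depend on the machine is due to Dong et al.~\cite{Dong24}, see also~\cite{CM24}. The list of triples is obtained by running through all random strings of the verifier.

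\begin{Theorem}[\cite{JNVWY,Dong24}]\label{tm:mip}
There are absolute constants $q\in\mathbb{N}$, $\gamma>0$, and an algorithm that turns a Turing machine into a game with $q$ answers such that
\begin{itemize}
\item[(a)] if the machine halts, there is a strategy of some dimension that consists of projections and has loss zero,
\item[(b)] if the machine does not halt, every strategy of every dimension has loss at least $\gamma$.
\end{itemize}
\end{Theorem}

\subsection{Five unitary matrices}

We will store the matrices $Q_a^x$, for all $x$, as the diagonal blocks of one matrix. The block structure has to be enforced by a bounded number of commutation relations. For this we use quantum expanders, much as expander graphs are used to bound the degree in classical reductions.

\begin{Lemma}\label{lemma:expander}
There are an absolute constant $C_0$ and an algorithm that, for each $s\geq1$, returns unitary matrices $u_s,v_s\in\C^{s\times s}$ such that
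\begin{equation}\label{expander}
\Big\|M-\frac{\tr(M)}{s}I\Big\|_F^2\leq C_0\big(\|[M,u_s]\|_F^2+\|[M,v_s]\|_F^2\big),\qquad M\in\C^{s\times s}.
\end{equation}
\end{Lemma}

\begin{proof}
For unitary $u$ and $v$ let $\mathcal{E}(M)=\frac14(uMu^H+u^HMu+vMv^H+v^HMv)$. Then
$$\|[M,u]\|_F^2+\|[M,v]\|_F^2=4\big(\|M\|_F^2-\langle M,\mathcal{E}(M)\rangle\big).$$
Hastings~\cite{Hastings07} proved that, for independent Haar distributed $u$ and $v$, the norm of $\mathcal{E}$ on the matrices of trace zero tends to $\sqrt{3}/2$ in probability as $s\to\infty$. This gives suitable pairs for all large $s$. For each of the finitely many remaining $s$, take any pair that commutes only with scalar matrices.

We can choose an integer $C_0$ so large that~\eqref{expander} is strict for all non-scalar $M$. Rational unitary matrices are dense in $\U$, and for a rational pair the strict inequality asks whether a rational quadratic form is positive definite. Hence, a suitable pair is found by enumeration.
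\end{proof}

Applying~\eqref{expander} blockwise, we see that it also holds for $M\in\C^{s\times s}\otimes\C^{l\times l}$. Then the trace is the partial trace over the first factor, and $u_s,v_s$ act on that factor.

From now on $m=N^2$. A matrix of order $mk$ acts on $\C^N\otimes\C^N\otimes\C^k$, and the first factor is indexed by $t$.

\begin{Lemma}\label{lemma:five}
From the list $x_1,\ldots,x_N$ one can compute unitary matrices $U_1,\ldots,U_5$ of order $m$ with the following properties, for all $k$.
\begin{itemize}
\item[(i)] They commute with every matrix of the form
\begin{equation}\label{blockform}
\bigoplus_{t=1}^NI_N\otimes Q^{x_t},\qquad Q^x\in\C^{k\times k}.
\end{equation}
\item[(ii)] There is a linear map $\Phi$ from $\C^{mk\times mk}$ to the matrices of the form~\eqref{blockform} that preserves $I$ and positive semidefiniteness, and satisfies
$$\|M-\Phi(M)\|_\tau\leq C_1\max_{1\leq\ell\leq5}\|[M,U_\ell]\|_\tau,$$
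where $C_1$ is an absolute constant.
\end{itemize}
\end{Lemma}

\begin{proof}
Rename the questions that occur so that they lie in $\{1,\ldots,N\}$. Split the first factor $\C^N$ according to the value $x$ of $x_t$, and let $s(x)$ be the dimension of the corresponding part. Let $\Xi=\diag(\omega,\omega^2,\ldots,\omega^N)$, where $\omega=e^{2\pi\imath/N}$. Set
\begin{gather*}
U_1=I_N\otimes u_N,\qquad U_2=I_N\otimes v_N,\qquad U_3=\bigoplus_t\Xi^{x_t},\\
U_4=\Big(\bigoplus_xu_{s(x)}\Big)\otimes I_N,\qquad U_5=\Big(\bigoplus_xv_{s(x)}\Big)\otimes I_N.
\end{gather*}
Property (i) is clear.

We obtain $\Phi(M)$ in three steps. First, take the normalized partial trace over the second factor. The result $M_1$ has blocks $I_N\otimes M_{tt'}$. By Lemma~\ref{lemma:expander}, the norm of $M-M_1$ is controlled by the commutators of $M$ with $U_1$ and $U_2$.

Second, let $M_2$ be the matrix $M_1$ with the blocks for which $x_t\neq x_{t'}$ set to zero. The $(t,t')$ block of $[M_1,U_3]$ is $(\Xi^{x_{t'}}-\Xi^{x_t})\otimes M_{tt'}$, and $\|\Xi^{x'}-\Xi^x\|_F^2=2N$ for $x\neq x'$. Therefore, $2\|M_1-M_2\|_\tau^2=\|[M_1,U_3]\|_\tau^2$.

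Third, in the diagonal block of $M_2$ that belongs to $x$, take the normalized partial trace over $\C^{s(x)}$. The result $\Phi(M)$ has the form~\eqref{blockform}. By Lemma~\ref{lemma:expander}, the norm of $M_2-\Phi(M)$ is controlled by the commutators of $M_2$ with $U_4$ and $U_5$.

Each step preserves $I$ and positive semidefiniteness. Also, changing a matrix by $\delta$ in norm changes its commutator with a unitary matrix by at most $2\delta$. Combining the three estimates gives (ii).
\end{proof}

\subsection{Algorithm}

The colors of our packing system are the triples $(p,\ell,a)$. Here $p\in\{1,2\}$ is a player, $\ell\in\{0,\ldots,6\}$, and $a\in\{1,\ldots,q\}$ is an answer. Thus, $r=14q$. The $q$ colors with the same $p$ and $\ell$ form a \emph{layer}. We need seven layers for each player because each pair of colors carries only one matrix.

\begin{Algorithm}\label{agm:reduction}
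\hrule\vspace{1ex}
\emph{Packing system of a Turing machine}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State Compute the game $(x_t,y_t,\Gamma_t)$, $1\leq t\leq N$, from Theorem~\ref{tm:mip}.
\State Apply Lemma~\ref{lemma:five} to $(x_t)$ to get $U^{(1)}_\ell$, and to $(y_t)$ to get $U^{(2)}_\ell$.
\For{$c=(p,\ell,a)$ and $c'=(p,\ell',a')$ with $a\neq a'$}
\State Set $T_{cc'}=I$ if $\ell=\ell'$ or $\ell=0$.
\State Set $T_{cc'}=U^{(p)}_\ell$ if $1\leq\ell\leq5$ and $\ell'=6$.
\EndFor
\For{$c=(1,0,a)$ and $c'=(2,0,a')$}
\State Let $\Omega_{aa'}$ be the projection onto the blocks $t$ with $(a,a')\in\Gamma_t$.
\State Set $T_{cc'}=\Omega_{aa'}$.
\EndFor
\State Complete by $T_{c'c}=T_{cc'}^H$ and set all remaining matrices to zero.
\end{algorithmic}
\hrule
\end{Algorithm}

\begin{Lemma}\label{lemma:gap}
There is an absolute rational constant $0<\eta_0\leq1$ such that the system from Algorithm~\ref{agm:reduction} has the following properties.
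\begin{itemize}
\item[(a)] If the machine halts, there is an exact packing of size $14$.
\item[(b)] If the machine does not halt, every $\eta_0$-packing of every dimension has size less than $14-\eta_0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Take the strategy from Theorem~\ref{tm:mip}(a) and, for all $\ell$, set
$$P_{(1,\ell,a)}=\bigoplus_tI_N\otimes Q^{x_t}_a,\qquad P_{(2,\ell,a)}=\bigoplus_tI_N\otimes R^{y_t}_a.$$
In each layer these are mutually orthogonal projections with sum $I$, so the size is $14$. The relations within one player follow from Lemma~\ref{lemma:five}(i). Since the loss is zero, $Q^{x_t}_aR^{y_t}_{a'}=0$ for $(a,a')\in\Gamma_t$. This gives the relations between the players.

(b) Let $0<\eta\leq1$ and suppose that there is an $\eta$-packing of size at least $14-\eta$. Now $M\approx M'$ means that $\|M-M'\|_\tau$ is at most an absolute constant times $\sqrt{\eta}$. Recall that $q$ is an absolute constant.

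Let $\Sigma$ be the sum of the matrices $P_c$ in one layer. Then $\|\Sigma\|_2\leq q$. From $P_c^2\preceq P_c$ and $\|P_cP_{c'}\|_\tau\leq\eta$ we get $\tau(\Sigma^2)\leq\tau(\Sigma)+q^2\eta$. Hence,
$$\|\Sigma-I\|_\tau^2\leq1-\tau(\Sigma)+q^2\eta.$$
The sum of the right-hand sides over all $14$ layers is at most $(1+14q^2)\eta$. Therefore, $\Sigma\approx I$ in every layer.

Fix a player $p$ and omit it from the notation. Suppose that the algorithm links two different layers $\ell$ and $\ell'$, with sums $\Sigma_\ell$ and $\Sigma_{\ell'}$, by the unitary matrix $T$. Then
$$P_{\ell,a}T\approx P_{\ell,a}T\Sigma_{\ell'}\approx P_{\ell,a}TP_{\ell',a}\approx\Sigma_\ell TP_{\ell',a}\approx TP_{\ell',a}.$$
The links from layer $0$ give $P_{\ell,a}\approx P_{0,a}$ for all $\ell$. Then the links to layer $6$ give $[P_{0,a},U_\ell]\approx0$ for $1\leq\ell\leq5$.

There is a measurement $(M_a)_a$ such that $P_{0,a}=\Sigma_0^{1/2}M_a\Sigma_0^{1/2}$. Indeed, this formula determines $M_a$ on the range of $\Sigma_0$, and we add the projection onto the kernel of $\Sigma_0$ to $M_1$. Since $\Sigma_0^{1/2}\approx I$, we have $M_a\approx P_{0,a}$. By Lemma~\ref{lemma:five}(ii), the matrices $\Phi(M_a)$ form a measurement and $\Phi(M_a)\approx P_{0,a}$.

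Doing this for both players, we obtain a strategy such that
$$P_{(1,0,a)}\approx\bigoplus_tI_N\otimes Q^{x_t}_a,\qquad P_{(2,0,a)}\approx\bigoplus_tI_N\otimes R^{y_t}_a.$$
Its loss~\eqref{loss} differs by $O(\sqrt{\eta})$ from
$$\sum_{a,a'}\tau\big(P_{(1,0,a)}\Omega_{aa'}P_{(2,0,a')}\big),$$
and this sum has modulus at most $q^2\eta$. So the loss is at most $C_2\sqrt{\eta}$ for an absolute constant $C_2$. If $\eta=\eta_0$ is chosen so that $C_2\sqrt{\eta_0}<\gamma$, this contradicts Theorem~\ref{tm:mip}(b).
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

The function $A\mapsto(d(A\otimes I_k)/k)^{1/2}$ is $1$-Lipschitz in the Frobenius norm and is bounded by $\|A\|_F$. Thus, for matrices of order $n$ with $\|A\|_2,\|A'\|_2\leq1$,
\begin{equation}\label{lipschitz}
\Big|\frac{d(A\otimes I_k)}{k}-\frac{d(A'\otimes I_k)}{k}\Big|\leq2\sqrt{n}\,\|A-A'\|_F,
\end{equation}
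and the same bound holds for $d_\infty$.

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Let $r=14q$ and let $C$ be the corresponding constant from Theorem~\ref{tm:packing}. Fix a rational $0<\epsilon\leq1$ with $C\sqrt{\epsilon}\leq\eta_0$. It does not depend on the machine. Apply Theorem~\ref{tm:packing} to the system from Algorithm~\ref{agm:reduction}.

If the machine halts, Lemma~\ref{lemma:gap}(a) gives
$$d_\infty(A_\epsilon)\leq m(\beta_\epsilon-56\epsilon).$$
If it does not halt, Lemma~\ref{lemma:gap}(b) gives, for every $k$,
$$\frac{d(A_\epsilon\otimes I_k)}{k}\geq m\big(\beta_\epsilon-4\epsilon(14-\eta_0)-\epsilon\eta_0\big)=m(\beta_\epsilon-56\epsilon)+3\epsilon\eta_0m.$$
Set
$$\tilde{A}=\frac{A_\epsilon}{6},\qquad\tilde{b}=\frac{m(\beta_\epsilon-56\epsilon)}{36},\qquad g=\frac{\epsilon\eta_0}{12\,r(r+3)}.$$
Then $\|\tilde{A}\|_2\leq\frac56$. We have $d_\infty(\tilde{A})\leq\tilde{b}$ in the first case, and $d_\infty(\tilde{A})\geq\tilde{b}+gn$ in the second.

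Compute a rational matrix $A$ with $\|A-\tilde{A}\|_F\leq g/16$. Replacing it by $(A+SA^HS)/2$, we may assume that $A^H=SAS$. Also compute a rational $b\in[\tilde{b}+gn/8,\tilde{b}+gn/4]$. Then $\|A\|_2\leq1$ and, by~\eqref{lipschitz}, $|d_\infty(A)-d_\infty(\tilde{A})|\leq gn/8$. Assertions (a) and (b) follow with $\epsilon_0=g/2$.

Finally, $d_\infty(A)\leq\|A\|_F^2\leq n$. An approximation with relative error at most $\epsilon_0/3$ has absolute error at most $\epsilon_0n/3$. Comparing it with $b+\epsilon_0n/2$ would decide whether the machine halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:structured}]
Let $A$ be the matrix from Theorem~\ref{tm:main}. In the skew-Hamiltonian case take $B=\diag(A,A^H)$, and in the per-Hermitian case take $B=\diag(A,FA^HF)$. In the Hamiltonian and the perskew-Hermitian case, multiply these matrices by $\imath$.

Since $A^H$ is unitarily similar to $A$, the matrix $B$ is unitarily similar to $A\otimes I_2$ or to $\imath A\otimes I_2$. Let $U$ attain the maximum in~\eqref{distance} for $A\otimes I_k$. Then $\diag(U,U)$, respectively $\diag(U,FUF)$, belongs to $\U_{\mathcal{S}}$. Moreover, for $Z\in\U_{\mathcal{S}}$ the matrix $Z\diag(Z^H(B\otimes I_k)Z)Z^H$ belongs to $\N\cap\mathcal{S}$. These facts give
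\begin{align*}
d(A\otimes I_{2k})=d(B\otimes I_k)&\leq d_{\mathcal{S}}(B\otimes I_k)\\
&\leq k\|B\|_F^2-f_{\mathcal{S}}(B\otimes I_k)\leq2d(A\otimes I_k).
\end{align*}
Divide by $k$ and take the infimum over $k$. We see that the first two quantities in the theorem are equal to $2d_\infty(A)$, and that the third is equal to $\|B\|_F^2-2d_\infty(A)$. All three lie in $[0,2n]$. Hence, an approximation of any of them with relative error at most $\epsilon_0/3$ determines $d_\infty(A)$ within $\epsilon_0n/3$. This would decide the halting problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:copies}]
(i) The functions $\min_{k\leq K}d(A\otimes I_k)/k$ decrease to $d_\infty(A)$ as $K\to\infty$. By~\eqref{lipschitz} they are equicontinuous on the compact set $\|A\|_2\leq1$, so the convergence is uniform and $K(n)$ is finite. Each number $d(A\otimes I_k)$ can be computed to any accuracy by searching a net in $\U$. A computable bound for $K(n)$ would therefore let us distinguish the two cases in Theorem~\ref{tm:main}.

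(ii) Call a game \emph{winnable} if there are projections $Q^x_a$, $R^y_a$ in a von Neumann algebra with a faithful normal tracial state such that
\begin{equation}\label{winnable}
\sum_aQ^x_a=\sum_aR^y_a=1,\qquad Q^{x_t}_aR^{y_t}_{a'}=0\quad\textnormal{for }(a,a')\in\Gamma_t.
\end{equation}
We recall the standard argument that the games that are not winnable can be enumerated. Consider noncommutative polynomials of degree at most $2l$ in the self-adjoint symbols $Q^x_a$, $R^y_a$. Ask for a unital tracial linear functional on them that is nonnegative on Hermitian squares, is bounded by one on words, and vanishes on the two-sided multiples of the relations~\eqref{winnable} and of the projection relations. For each $l$ this is a decidable semialgebraic problem. By compactness and the GNS construction, the game is winnable if and only if the problem has a solution for every $l$.

Every halting machine gives a winnable game. If no other machine did, then the machines that do not halt could be enumerated, which is impossible. So there is a machine that does not halt and whose game is winnable in some algebra $\mathfrak{M}$ with trace $\varphi$. Let $A$ and $b$ be the output of Theorem~\ref{tm:main} for this machine. Then $d_\infty(A)\geq b+\epsilon_0n$.

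The proofs of Lemma~\ref{lemma:gap}(a) and Theorem~\ref{tm:packing}(a) use only algebraic identities and the trace property. They remain valid when $\C^{k\times k}$ is replaced by $\mathfrak{M}$. We obtain a normal $X\in\C^{n\times n}\otimes\mathfrak{M}$ whose squared distance from $\tilde{A}\otimes1$ is $\tilde{b}$. Since $\tilde{b}\leq m\beta_\epsilon/36\leq n/4$ and $\|A-\tilde{A}\|_F\leq g/16$, its squared distance from $A\otimes1$ is at most $\tilde{b}+gn/8\leq b$.
\end{proof}

\section{An example}\label{sec:example}

Theorem~\ref{tm:packing} alone shows that mixing the copies can reduce the distance, already for $k=4$. Cabello, Estebaranz, and Garc\'ia-Alcaine~\cite{CEG96} found $18$ unit vectors $w_1,\ldots,w_{18}\in\mathbb{R}^4$ that form nine orthonormal bases, with every vector in exactly two of them. Take $r=18$ and $m=1$. Let $T_{cc'}=1$ if $w_c$ and $w_{c'}$ are orthogonal, and $T_{cc'}=0$ otherwise. Then $A_\epsilon$ has order $378$.

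The projections $w_cw_c^H$ form an exact packing of dimension $4$ and size $18/4$. Therefore,
$$\frac{d(A_\epsilon\otimes I_4)}{4}\leq\beta_\epsilon-18\epsilon.$$

On the other hand, an $\eta$-packing of dimension $1$ is a family of numbers $P_c\in[0,1]$. No two of the vectors with $P_c>\sqrt{\eta}$ are orthogonal, so each basis contains at most one of them. Hence, there are at most four such vectors, and the size is at most $4+18\sqrt{\eta}$. Theorem~\ref{tm:packing}(b) gives
$$d(A_\epsilon)\geq\beta_\epsilon-16\epsilon-O(\epsilon^{5/4}).$$
For all small $\epsilon>0$ we conclude that $d(A_\epsilon\otimes I_4)<4d(A_\epsilon)$. Thus, a method that treats the four copies separately cannot find a closest normal matrix, even if it solves each of the four problems exactly.

\begin{thebibliography}{99}

\bibitem{Begovic20} E.~Begovi\'c Kova\v{c}: \emph{Finding the closest normal structured matrix}. arXiv:2003.06391 (2020).

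\bibitem{Bierly26} K.~Bierly: \emph{The normal Procrustes problem: A Riemannian optimization approach}. arXiv:2608.19513 (2026).

\bibitem{CEG96} A.~Cabello, J.~M.~Estebaranz, G.~Garc\'ia-Alcaine: \emph{Bell--Kochen--Specker theorem: A proof with 18 vectors}. Phys. Lett. A 212 (1996) 183--187.

\bibitem{Clark72} D.~N.~Clark: \emph{One dimensional perturbations of restricted shifts}. J. Analyse Math. 25 (1972) 169--191.

\bibitem{CM24} E.~Culf, K.~Mastel: \emph{RE-completeness of entangled constraint satisfaction problems}. arXiv:2410.21223 (2024).

\bibitem{Dong24} Y.~Dong, H.~Fu, A.~Natarajan, M.~Qin, H.~Xu, P.~Yao: \emph{The computational advantage of MIP$^*$ vanishes in the presence of noise}. 39th Computational Complexity Conference (2024), arXiv:2312.04360.

\bibitem{Gabriel79} R.~Gabriel: \emph{Matrizen mit maximaler Diagonale bei unit\"arer Similarit\"at}. J. Reine Angew. Math. 307/308 (1979) 31--52.

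\bibitem{GJNS22} W.~Gangbo, D.~Jekel, K.~Nam, D.~Shlyakhtenko: \emph{Duality for optimal couplings in free probability}. Comm. Math. Phys. 396 (2022) 903--981.

\bibitem{Hastings07} M.~B.~Hastings: \emph{Random unitaries give quantum expanders}. Phys. Rev. A 76 (2007) 032315.

\bibitem{Higham89} N.~J.~Higham: \emph{Matrix nearness problems and applications}. In: Applications of Matrix Theory, Oxford University Press, 1989, 1--27.

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, H.~Yuen: \emph{MIP$^*$=RE}. arXiv:2001.04383 (2020).

\bibitem{MR16} L.~Man\v{c}inska, D.~E.~Roberson: \emph{Quantum homomorphisms}. J. Combin. Theory Ser. B 118 (2016) 228--267.

\bibitem{MSS25} L.~Man\v{c}inska, P.~Spaas, T.~Spirig: \emph{Gap-preserving reductions and RE-completeness of independent set games}. Preprint (2025).

\bibitem{NP26} V.~Noferini, F.~Poloni: \emph{Matrix nearness problems revisited}. arXiv:2610.40313 (2026).

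\bibitem{Ruhe87} A.~Ruhe: \emph{Closest normal matrix finally found!} BIT 27 (1987) 585--598.

\end{thebibliography}

\end{document}
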